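\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\vx}{\mathbf x}
\newcommand{\vv}{\mathbf v}
\newcommand{\vn}{\mathbf n}
\newcommand{\vw}{\mathbf w}
\newcommand{\vq}{\mathbf q}
\newcommand{\vu}{\mathbf u}
\newcommand{\ve}{\mathbf e}
\newcommand{\vg}{\mathbf g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tend}{\mathcal T_{\mathrm{end}}}

\title{Benign overfitting of shallow ReLU networks under hinge loss:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
George, Murray, Swartworth and Needell proved that a two-layer ReLU network, trained by gradient descent on the hinge loss, can fit a sample with flipped labels exactly and still classify test data correctly with high probability. Their argument follows the neurons through several phases of training. We replace it by one short induction, which bounds the number of iterations at which a training point has positive loss. This number is the same for all points, clean or corrupt, up to a factor of twelve, and termination, interpolation and generalization follow. The proof gives a stronger theorem: the exponent in the test error gains a factor of the sample size, and the benign range of signal strengths extends to within a constant factor of the harmful range. We also give short proofs of their two companion theorems, on non-benign overfitting and on no-overfitting.
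\end{abstract}

\section{Introduction}

A model that reproduces every label in a noisy sample has memorized the wrong labels along with the right ones, and one would expect it to pay for this on new data. Large neural networks often pay very little \citep{zhang,belkin}. This behavior is called \emph{benign overfitting}.

Much of its theory concerns linear predictors, in regression \citep{bartlett} and in classification \citep{chatterji}. Neural networks are harder to treat because the training objective is not convex. With ReLU activations, a training point may even stop activating neurons altogether, and it then contributes no gradient however large its loss. Ruling this out can take up much of a proof.

\subsection{Contributions and related work}

We revisit the results of \citet{george} on two-layer ReLU networks trained by gradient descent (GD) on the hinge loss. Their data consist of $2n$ points in $\mathbb R^d$, each the sum of a signal of strength $\gamma$ and a random noise vector, with a small fraction of the labels flipped. They show that overfitting is harmful, benign or absent according to the size of $\gamma$. The proof of their benign overfitting theorem rests on twenty-four lemmas. It sorts the neurons into classes at initialization, determines the activation pattern in an early phase, and then controls the oscillation of the clean points about zero loss in a late phase.

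We know of no other proof of that theorem. \citet{karhadkar} treat the hinge loss in much lower dimension by a perceptron argument related to that of \citet{brutzkus}. However, they need a leaky ReLU, and their bounds degenerate as the leak tends to zero. For the logistic loss, the standard tool is a bound on the ratio between the loss derivatives of any two training points. It was introduced by \citet{chatterji} and carried over to networks by \citet{frei}, \citet{xu} and \citet{kou-benign}. As \citet{george} point out, this ratio is unbounded for the hinge loss.

Our observation is that the ratio is bounded once the derivatives are \emph{summed over time}, and that for the hinge loss this takes only a few lines to prove. We obtain the following.
\begin{enumerate}
\item \textbf{Benign overfitting:} Theorem~\ref{thm:benign} contains Theorem 3.1 of \citet{george}. It improves the error bound from $\exp(-cd\gamma^2)$ to $\exp(-cnd\gamma^2)$ and holds down to $\gamma=C/\sqrt{nd}$. The whole analysis of training is Lemma~\ref{lem:count}.
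\item \textbf{Non-benign overfitting:} Theorem~\ref{thm:nonbenign} recovers their Theorem 3.6 from the same lemma.
\item \textbf{No-overfitting:} Theorem~\ref{thm:no} recovers their Theorem 3.8 from a single invariant, which holds from the first step onward.
\end{enumerate}

Several ingredients are borrowed. The expansion of the weights in update counts, the term \emph{carrier}, the sign estimates \eqref{eq:clean}--\eqref{eq:corrupt} and the handling of test points in Theorems~\ref{thm:nonbenign} and~\ref{thm:no} come from \citet{george}. The closest relative of Lemma~\ref{lem:count} is due to \citet{kou-bias}, who study the logistic loss on nearly orthogonal data. They show that initially active neurons of the correct sign stay active, and that the accumulated coefficients of different points stay balanced; see also \citet{kou-benign} and \citet{xu}. Bounding the test error by separating signal from noise is likewise standard \citep{frei,kou-benign,karhadkar}. We use none of these results as a black box. Apart from elementary facts about the sphere, the only outside input is Hoeffding's inequality.

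\section{Preliminaries}

\subsection{Data model}

The setting is that of \citet{george}. Fix a unit vector $\vv\in\mathbb R^d$ and $\gamma\in[0,1]$. Point $i\in[2n]$ has true class $s_i=(-1)^i$. In each class a fixed set of $k$ points is \emph{corrupt} and the other $n-k$ are \emph{clean}. Put $\beta_i=-1$ for corrupt points and $\beta_i=1$ for clean ones. The training sample is
\[
\vx_i=s_i\big(\sqrt\gamma\,\vv+\sqrt{1-\gamma}\,\beta_i\vn_i\big),\qquad y_i=\beta_is_i,
\]
where the $\vn_i$ are independent and uniform on the unit sphere of $\vv^\perp$. Thus $\|\vx_i\|=1$. A test pair consists of a uniform sign $y$ and the point $\vx=y(\sqrt\gamma\,\vv+\sqrt{1-\gamma}\,\vn)$, where $\vn$ is a fresh noise vector.

\subsection{Network architecture, optimization and initialization}

Let $\phi(z)=\max\{0,z\}$ and $a_j=(-1)^j$. The network at iteration $t$ is
\[
f(t,\vx)=\sum_{j=1}^{2m}a_j\,\phi\big(\ip{\vw_j^{(t)}}{\vx}\big),
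\]
and the loss of point $i$ is $\max\{0,1-y_if(t,\vx_i)\}$. The initial weights $\vw_j^{(0)}$ are uniform on the sphere of radius $\lambda_w>0$, independently of each other and of the data.

Point $i$ \emph{activates} neuron $j$ at iteration $t$ if the preactivation $\ip{\vw_j^{(t)}}{\vx_i}$ is positive. It \emph{updates} $j$ if it also has positive loss. A step of GD with step size $\eta$ adds $\eta a_jy_i\vx_i$ to $\vw_j$ for each $i$ that updates $j$. Training \emph{terminates} at the first iteration $\Tend$ with no updates, and the weights are constant from then on.

\subsection{Notation}

A \emph{carrier} of point $i$ is a neuron $j$ with $a_j=y_i$ that $i$ activates at iteration $0$. Among the iterations $0,\dots,t-1$, let
\begin{enumerate}
\item $S_i(t)$ count those at which point $i$ has positive loss;
\item $T_{ij}(t)$ count those at which point $i$ updates neuron $j$.
\end{enumerate}
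Then $T_{ij}(t)\le S_i(t)\le t$ and
\begin{equation}\label{eq:unroll}
\vw_j^{(t)}=\vw_j^{(0)}+\eta a_j\sum_{l}T_{lj}(t)\,y_l\vx_l .
\end{equation}
We drop $t$ when it is understood. Let $G_j$ and $B_j$ be the sums of $T_{ij}$ over the clean and the corrupt points respectively, and let $\vq_j=\sum_iT_{ij}\vn_i$. For a test pair, \eqref{eq:unroll} gives
\begin{equation}\label{eq:test}
\ip{\vw_j^{(t)}}{\vx}=\ip{\vw_j^{(0)}}{\vx}+\eta a_jy\big[\gamma(G_j-B_j)+(1-\gamma)\ip{\vq_j}{\vn}\big].
\end{equation}
The natural unit of time is
\[
\tau=\frac1{m\eta}.
\]
The letters $C$ and $c$ stand for sufficiently large and sufficiently small positive absolute constants.

\section{Results}

All our theorems use the following hypothesis.

\begin{assumption}\label{as:main}
Let $\delta,\rho\in(0,1)$. We require $d\ge3\rho^{-2}\log(6n^2/\delta)$ and $\lambda_w\le\eta\le\xi$, where $\xi=1/(200m\sqrt d)$.
\end{assumption}

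This follows from Assumption 1 of \citet{george}, in which $\xi$ is an unspecified function of $n,m,k,\gamma$ and $d$. By a union bound (Lemma~\ref{lem:init}), with probability at least $1-2\delta/3$ we have
\begin{equation}\label{eq:orth}
|\ip{\vn_i}{\vn_l}|\le\rho,\quad\text{and hence}\quad|\ip{\vx_i}{\vx_l}|\le\gamma+\rho,\qquad\text{for all }i\ne l.
\end{equation}
If \eqref{eq:orth} holds and $\rho\le1/(4n)$, then all real $b_1,\dots,b_{2n}$ satisfy
\begin{equation}\label{eq:gram}
\tfrac12\sum_ib_i^2\le\Big\|\sum_ib_i\vn_i\Big\|^2\le2\sum_ib_i^2,
\end{equation}
since the cross terms total at most $\rho(\sum_i|b_i|)^2\le2n\rho\sum_ib_i^2$ in absolute value.

In each theorem, the probability $1-\delta$ refers to the sample and the initial weights, and the test error is computed with these held fixed.

\subsection{Benign overfitting}

\begin{theorem}\label{thm:benign}
Suppose that Assumption~\ref{as:main} holds, $m\ge18\log(6n/\delta)$, $k\le n/200$, $\rho\le1/(50n)$ and $C/\sqrt{nd}\le\gamma\le1/(50n)$. With probability at least $1-\delta$:
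\begin{enumerate}
\item $\Tend\le12n/(m\eta)$;
\item every training point has zero loss at $\Tend$;
\item $\prob\big(yf(\Tend,\vx)\le0\big)\le\exp(-cnd\gamma^2)$.
\end{enumerate}
\end{theorem}

The first lemma is deterministic and does not distinguish clean points from corrupt ones.

\begin{lemma}\label{lem:count}
Let $\lambda_w\le\eta$ and $\tau\ge4$. Suppose that every point $i$ has at least $m/3$ carriers and satisfies $\sum_{l\ne i}|\ip{\vx_i}{\vx_l}|\le1/12$. Then training terminates with zero loss, $\Tend\le12n\tau$, and at $\Tend$
\[
T_{ij}\le6\tau\ \text{ for all }i,j,\qquad T_{ij}\ge\tau/2\ \text{ if $j$ is a carrier of $i$}.
\]
\end{lemma}

\begin{proof}
Separating the term $l=i$ in \eqref{eq:unroll} gives
\begin{equation}\label{eq:pre}
\ip{\vw_j^{(t)}}{\vx_i}=\ip{\vw_j^{(0)}}{\vx_i}+\eta\big(a_jy_iT_{ij}(t)+E_{ij}(t)\big),\qquad|E_{ij}(t)|\le\tfrac1{12}\max_lS_l(t).
\end{equation}
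Every preactivation is therefore at most $\eta(1+13t/12)$. Only $m$ neurons have sign $y_i$, so $y_if(t,\vx_i)\le(1+13t/12)/\tau$. This is less than $1$ for $t<\tau/2$, whence
\begin{equation}\label{eq:lower}
S_i(t)\ge\min\{t,\tau/2\}\qquad\text{for all }i,t.
\end{equation}

We show by induction on $t$ that, for every point $i$,
\[
\text{(a) } S_i(t)\le6\tau,\qquad\qquad\text{(b) } T_{ij}(t)=S_i(t)\text{ for every carrier $j$ of $i$}.
\]
Both are trivial at $t=0$. Suppose they hold at $t$. By (a) and \eqref{eq:lower},
\[
|E_{ij}(t)|\le\min\{t,\tau/2\}\le S_i(t).
\]
By (b) and \eqref{eq:pre}, the preactivation of $i$ on a carrier is then at least its initial value, which is positive. So $i$ still activates all its carriers, and (b) holds at $t+1$.

For (a) we need only consider a point with $S_i(t)>6\tau-1$. By \eqref{eq:pre}, its preactivation is at least $\eta(11\tau/2-1)$ on each carrier and at most $\eta(1+\tau/2)$ on each neuron of sign $-y_i$. Hence
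\[
y_if(t,\vx_i)\ge\frac{m\eta}3\Big(\frac{11\tau}2-1\Big)-m\eta\Big(1+\frac\tau2\Big)=\frac43\Big(1-\frac1\tau\Big)\ge1 .
\]
The point has zero loss, so $S_i(t+1)=S_i(t)$. This completes the induction.

By (a), there are at most $12n\tau$ iterations at which some point has positive loss. Thus $\Tend\le12n\tau$, and the loss at $\Tend$ is zero, since it never changes afterwards. In particular $\Tend\ge\tau/2$. The bounds on $T_{ij}$ now follow from (a), (b) and \eqref{eq:lower}.
\end{proof}

The second lemma turns update counts into a bound on the test error.

\begin{lemma}\label{lem:test}
Let Assumption~\ref{as:main} and \eqref{eq:gram} hold, and let $\gamma\ge C/\sqrt{nd}$. Suppose that at iteration $t$ we have $T_{ij}\le7\tau$ for all $i,j$, and
\begin{equation}\label{eq:signal}
\eta\Big(\sum_{j:\,a_j=y}G_j-\sum_jB_j\Big)\ge\frac n{25}\qquad\text{for }y=\pm1.
\end{equation}
Then $\prob(yf(t,\vx)\le0)\le\exp(-cnd\gamma^2)$.
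\end{lemma}

\begin{proof}
By \eqref{eq:test}, a neuron of sign $y$ has output at least $\eta\gamma(G_j-B_j)-\eta|\ip{\vq_j}{\vn}|-\lambda_w$. A neuron of sign $-y$ has output at most $\eta\gamma B_j+\eta|\ip{\vq_j}{\vn}|+\lambda_w$. Since $2m\lambda_w\le1/(100\sqrt d)\le n\gamma/50$, summing gives
\[
yf(t,\vx)\ge\frac{n\gamma}{50}-\eta\sum_j|\ip{\vq_j}{\vn}| .
\]
By \eqref{eq:gram}, $\|\vq_j\|\le14\tau\sqrt n$, so $\eta\sum_j\|\vq_j\|\le28\sqrt n$. The tail bound for the sphere (Lemma~\ref{lem:sphere}) now bounds the error by $2\exp\big(-nd\gamma^2/(3\cdot1400^2)\big)$. The factor $2$ can be absorbed because $nd\gamma^2\ge C^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:benign}]
By Lemma~\ref{lem:init}, outside an event of probability at most $2\delta/3+2ne^{-m/18}\le\delta$, the bound \eqref{eq:orth} holds and every point has at least $m/3$ carriers. As $2n(\gamma+\rho)\le1/12$, Lemma~\ref{lem:count} gives statements 1 and 2. It also shows that at $\Tend$ the left side of \eqref{eq:signal} is at least
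\[
\eta\Big((n-k)\cdot\frac m3\cdot\frac\tau2-2k\cdot2m\cdot6\tau\Big)=\frac{n-k}6-24k\ge\frac n{25}.
\]
Lemma~\ref{lem:test} gives statement 3.
\end{proof}

\subsection{Non-benign overfitting}

Lemma~\ref{lem:count} needs no lower bound on $\gamma$, so it also describes training when the signal is too weak to be learned. Here $k$ is arbitrary.

\begin{theorem}\label{thm:nonbenign}
Suppose that Assumption~\ref{as:main} holds, $m\ge18\log(6n/\delta)$, $\rho\le1/(50n)$ and $\gamma\le1/(50\sqrt{nd})$. With probability at least $1-\delta$:
\begin{enumerate}
\item $\Tend\le12n/(m\eta)$;
\item every training point has zero loss at $\Tend$;
\item $\prob\big(yf(\Tend,\vx)<0\big)\ge1/8$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $d\ge n$, we have $\gamma\le1/(50n)$. So Lemma~\ref{lem:count} applies as before and gives statements 1 and 2.

At $\Tend$, put $T=\sum_{i,j}T_{ij}$ and $\vq=\sum_j\vq_j$. The lemma gives $\eta T\ge n/3$, so $2m\lambda_w\le0.03\,\eta T/\sqrt{nd}$. By \eqref{eq:gram} and Cauchy--Schwarz, $\|\vq\|\ge T/(2\sqrt n)$. By Lemma~\ref{lem:sphere}, the event $\ip{\vq}{\vn}\le-\|\vq\|/(4\sqrt d)$ has probability at least $1/4$. On this event, the identity $\phi(z)-\phi(-z)=z$, together with \eqref{eq:test} and $1-\gamma\ge1/2$, yields
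\begin{align*}
yf(\Tend,\vx)-yf(\Tend,-\vx)&\le2m\lambda_w+\eta\gamma T+\eta(1-\gamma)\ip{\vq}{\vn}\\
&\le\frac{\eta T}{\sqrt{nd}}\Big(0.03+0.02-\frac1{16}\Big)<0 .
\end{align*}
Given $\vn$, the two equally likely test pairs are $(\vx,y)$ and $(-\vx,-y)$. The left side is the sum of their margins, so at least one of them is misclassified.
\end{proof}

\subsection{No-overfitting}

With a stronger signal, the corrupt points are never fitted.

\begin{theorem}\label{thm:no}
Suppose that Assumption~\ref{as:main} holds, $n\ge C\log(2m/\delta)$, $k\le n/100$, $\rho\le\gamma/5$, $\gamma\ge3/n$ and $k\gamma\le1/36$. With probability at least $1-\delta$:
\begin{enumerate}
\item $\Tend\le5n/\eta$;
\item at $\Tend$, clean points have loss $0$ and corrupt points have loss $1$;
\item $\prob\big(yf(\Tend,\vx)\le0\big)\le\exp(-cd\gamma^2)$.
\end{enumerate}
\end{theorem}

In this regime the signs of the inner products matter. Define $D_j=\frac45\gamma G_j-\frac65\gamma B_j$ and
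\[
\Delta_{ij}=\frac{a_js_i}{\eta}\ip{\vw_j^{(t)}-\vw_j^{(0)}}{\vx_i}=\sum_lT_{lj}\big(\beta_l\gamma+(1-\gamma)\beta_i\ip{\vn_l}{\vn_i}\big).
\]
The coefficient of $T_{ij}$ is $\beta_i$. If \eqref{eq:orth} holds with $\rho\le\gamma/5$, every other coefficient is within $\gamma/5$ of $\beta_l\gamma$. Therefore
\begin{align}
\Delta_{ij}&\ge D_j+(1-\gamma)T_{ij}&&\text{for clean }i,\label{eq:clean}\\
D_j-T_{ij}\le\Delta_{ij}&\le\tfrac65\gamma G_j-T_{ij}&&\text{for corrupt }i.\label{eq:corrupt}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
By Lemma~\ref{lem:init}, with probability at least $1-\delta$ we have \eqref{eq:orth} and $G_j(1)\ge0.98n$ for all $j$. Fix a neuron $j$. Each of the $k$ corrupt points with $y_i=-a_j$ has preactivation at most $\eta(1+\frac65\gamma G_j-T_{ij})$, by \eqref{eq:corrupt}. It can update $j$ only while this is positive, so $T_{ij}\le2+\frac65\gamma G_j$ at all times.

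We claim that the other $k$ corrupt points satisfy $T_{ij}(t)\le1$ for all $t\ge1$. This is clear at $t=1$. If it holds at $t$, then at that iteration
\begin{equation}\label{eq:inv}
B_j\le3k+\tfrac65k\gamma G_j\le G_j/15,\qquad\text{so}\qquad D_j\ge0.72\,\gamma G_j>2 .
\end{equation}
By \eqref{eq:corrupt}, these points have preactivation at most $\eta(2-D_j)<0$, and the claim holds at $t+1$. So for every $t\ge1$ the invariant \eqref{eq:inv} holds, and no corrupt point $i$ activates a neuron of sign $y_i$.

For clean $i$ and $t\ge1$, \eqref{eq:clean} and \eqref{eq:inv} give
\[
a_jy_i\ip{\vw_j^{(t)}}{\vx_i}\ge\eta(D_j-1)\ge\eta D_j/2\ge\eta G_j/n .
\]
Thus $i$ activates exactly the neurons of sign $y_i$, and it has zero loss whenever $\sum_{j:\,a_j=y_i}G_j\ge n/\eta$. This sum therefore stops growing once it reaches $n/\eta$. It grows by at most $2nm\le n/\eta$ per step, so it never exceeds $2n/\eta$. By \eqref{eq:inv} there are at most $\frac{16}{15}\cdot4n/\eta$ updates in all, which proves statement 1.

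At $\Tend\ge1$, each point has zero loss or activates no neuron. Clean points activate neurons, so their loss is zero. Corrupt points have $y_if(\Tend,\vx_i)\le0$, so they activate no neuron and their loss is $1$.

Finally, suppose that $|\ip{\vn}{\vn_l}|\le\gamma/5$ for all $l$. Then \eqref{eq:test} gives $a_jy\ip{\vw_j^{(\Tend)}}{\vx}\ge\eta(D_j-1)>0$ for all $j$, so $yf(\Tend,\vx)>0$. By Lemma~\ref{lem:sphere}, the error is at most $4n\exp(-d\gamma^2/75)$. This is at most $\exp(-d\gamma^2/375)$, because $d\gamma^2/75\ge\log(6n^2)$ and $4n\le(6n^2)^{4/5}$.
\end{proof}

\subsection{Comparison of results}

Theorem 3.1 of \citet{george} assumes $\delta<1/2$, $k\le cn$, $m\ge C\log(n/\delta)$, $\rho\le c\gamma$ and $C\sqrt{\log(n/\delta)/d}\le\gamma\le c/n$. These conditions give $\rho\le1/(50n)$ and $\gamma\ge C/\sqrt{nd}$ after adjusting constants, so that theorem is a special case of Theorem~\ref{thm:benign}. Table~\ref{tab} lists the differences. Together, Theorems~\ref{thm:benign} and~\ref{thm:nonbenign} place the transition from harmful to benign overfitting at $\gamma\asymp1/\sqrt{nd}$, as those authors suggested.

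\begin{table}[h]
\centering
\caption{The two benign overfitting theorems. Both require $k\le cn$, $m\ge C\log(n/\delta)$, $\gamma\le c/n$ and $d\ge Cn^2\log(n/\delta)$.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
&\citet{george}&Theorem~\ref{thm:benign}\\
\midrule
Lower bound on $n$&$C\log(1/\delta)$&none\\
Lower bound on $\gamma$&$C\sqrt{\log(n/\delta)/d}$&$C/\sqrt{nd}$\\
Iterations&$Cn/\eta$&$12n/(m\eta)$\\
Test error&$\exp(-cd\gamma^2)$&$\exp(-cnd\gamma^2)$\\
\bottomrule
\end{tabular}
\end{table}

The appendices of \citet{george} restate their theorems with numerical constants. The benign version there allows $\gamma\le4/(5n)$, $k<n/100$ and $m\ge C\log(6k/\delta)$. Appendix~\ref{app:constants} covers this range too, by adding one clause to the induction of Lemma~\ref{lem:count}. Theorem~\ref{thm:no} already has the constants of their Appendix E, including the bound $3/n$ that their main text writes as $cn^{-1}$. Theorem~\ref{thm:nonbenign} gives their Theorem 3.6 as stated in their main text, where the constants and $\xi$ are unspecified. We do not match the numerical values in their Appendix D.

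\section{Conclusion}

A bound on the number of updates shows that training stops, but leaves open whether it stops at zero loss. A bound on the number of iterations with positive loss settles both questions at once. It also keeps the influence of all training points comparable, so the clean majority determines the prediction on new data. The order in which points enter and leave the flat part of the hinge never has to be examined.

\paragraph{Limitations and future work:} like the original proof, ours needs nearly orthogonal inputs, a small fraction of corrupt labels and fixed output weights. It would be interesting to know whether the counts $S_i$ remain comparable when $d$ is only proportional to $n$, the regime that \citet{karhadkar} reach for leaky ReLU.

\appendix

\section{The data and the network at initialization}

The estimates in this appendix are routine. Theorem~\ref{thm:benign} uses only part 1 of the first lemma and parts 1 and 2 of the second. Note that Assumption~\ref{as:main} forces $d\ge6$.

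\begin{lemma}\label{lem:sphere}
Let $d\ge4$, and let $\vu$ be uniform on the unit sphere of a subspace $V\subseteq\mathbb R^d$ of dimension $r\in\{d-1,d\}$.
\begin{enumerate}
\item If $R,z>0$ and finitely many vectors $\vq_j\in V$ satisfy $\sum_j\|\vq_j\|\le R$, then
\[
\prob\Big(\sum_j|\ip{\vq_j}{\vu}|\ge z\Big)\le2\exp\Big(-\frac{dz^2}{3R^2}\Big).
\]
\item If $\ve\in V$ is a unit vector, then $\prob\big(\ip{\ve}{\vu}\le-1/(4\sqrt d)\big)\ge1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
A standard Gaussian vector in $V$ can be written as $\vg=\|\vg\|\vu$ with independent factors. For integers $p\ge1$, Jensen's inequality gives $\expec\|\vg\|^{2p}\ge r^p$. Hence $\expec\ip{\ve}{\vu}^{2p}\le r^{-p}\,\expec\ip{\ve}{\vg}^{2p}$ for every unit $\ve\in V$, and for $\theta>0$
\[
\expec\exp(\theta|\ip{\ve}{\vu}|)\le2\,\expec\cosh(\theta\ip{\ve}{\vu})\le2\exp\big(\theta^2/(2r)\big).
\]
The variable $R^{-1}\sum_j|\ip{\vq_j}{\vu}|$ is at most a convex combination of variables of the form $|\ip{\ve}{\vu}|$. By convexity of the exponential, it obeys the same bound. Markov's inequality with $\theta=rz/R$ proves part 1, as $r/2\ge d/3$.

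The variable $\ip{\ve}{\vu}$ has the even density $\kappa(1-z^2)^{(r-3)/2}$ on $[-1,1]$, where $\kappa=\Gamma(\frac r2)/(\sqrt\pi\,\Gamma(\frac{r-1}2))$. Log-convexity of $\Gamma$ gives $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$, so $\kappa\le\sqrt d$. The interval $[-1/(4\sqrt d),0]$ thus has probability at most $1/4$, which proves part 2.
\end{proof}

\begin{lemma}\label{lem:init}
Under Assumption~\ref{as:main}:
\begin{enumerate}
\item the bound \eqref{eq:orth} fails with probability at most $2\delta/3$;
\item a given point has fewer than $m/3$ carriers with probability at most $e^{-m/18}$;
\item if $k\le n/100$, a given neuron violates $0.98n\le G_j(1)\le1.01n$ with probability at most $2e^{-n/10^4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $2n^2$ pairs of points. By Lemma~\ref{lem:sphere}, each violates \eqref{eq:orth} with probability at most $2e^{-d\rho^2/3}\le\delta/(3n^2)$. This proves part 1.

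The inequality of \citet{hoeffding} states that a sum of $N$ independent $\{0,1\}$-valued variables exceeds its mean by $z>0$ or more with probability at most $e^{-2z^2/N}$, and likewise for the lower tail. Given $\vx_i$, the number of carriers of $i$ is $\mathrm{Bin}(m,1/2)$. Taking $z=m/6$ proves part 2.

At iteration $0$ every point has positive loss, since $|f(0,\vx_i)|\le m\lambda_w<1$. So $G_j(1)$ is the number of clean points that activate $j$ initially. Given $\vw_j^{(0)}$, these activations are independent. A clean point of one class is distributed as the negative of a clean point of the other, so their activation probabilities almost surely sum to $1$. The conditional mean of $G_j(1)$ is therefore $n-k\in[0.99n,n]$. Taking $z=n/100$ and $N\le2n$ proves part 3.
\end{proof}

\section{Benign overfitting with the original numerical constants}\label{app:constants}

Nothing above depends on this appendix. It shows that the same induction covers the parameter range in Appendix C of \citet{george}.

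\begin{theorem}
Suppose that Assumption~\ref{as:main} holds with $\rho=\gamma/5$, and that $n\ge C\log(2/\delta)$, $k\le n/100$ and $\gamma\le4/(5n)$. If $k\ge1$, suppose also that $m\ge18\log(12k/\delta)$. Then with probability at least $1-\delta$ the three conclusions of Theorem~\ref{thm:benign} hold, with $14$ in place of $12$.
\end{theorem}

\begin{proof}
Since $n$ is large and $d\gamma^2\ge75$, we have $\gamma\le10^{-3}$, $\tau\ge10^4$ and $\gamma\ge C/\sqrt{nd}$. Also $\rho\le1/(4n)$.

\emph{Initialization.} Put $\alpha=10^{-4}$. Call neuron $j$ \emph{regular} if $0.98n\le G_j(1)\le1.01n$ and $|\ip{\vw_j^{(0)}}{\vx_i}|\le\eta\gamma$ for all $i$. By Lemmas~\ref{lem:sphere} and~\ref{lem:init}, a neuron is irregular with probability at most
\[
2e^{-n/10^4}+4n\big(\delta/(6n^2)\big)^{25}\le\alpha\delta/12 .
\]
By Markov's inequality, more than $\alpha m$ neurons are irregular with probability at most $\delta/6$. Some corrupt point has fewer than $m/3$ carriers with probability at most $2ke^{-m/18}\le\delta/6$. We exclude these two events and the failure of \eqref{eq:orth}.

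\emph{Lower bounds on the counts.} Now \eqref{eq:pre} holds with $1/12$ replaced by $1.92$, so $y_if(t,\vx_i)\le(1+2.92t)/\tau$ for all $i$. For corrupt $i$, the left inequality in \eqref{eq:corrupt} and the bound $\frac65\gamma B_j\le0.02t$ improve this to $(1+1.02t)/\tau$. Consequently
\begin{equation}\label{eq:lower2}
S_i(t)\ge h:=\min\{t,\tau/3\}\ \text{ for all }i,\qquad S_i(t)\ge\min\{t,0.98\tau\}\ \text{ for corrupt }i.
\end{equation}

\emph{The induction.} We prove the following for all $t\ge1$.
\begin{enumerate}
\item[(a)] $S_i(t)\le1.01\tau$ for clean $i$, and $S_i(t)\le7\tau$ for corrupt $i$.
\item[(b)] $T_{ij}(t)=S_i(t)$ if $j$ is a regular carrier of a corrupt point $i$.
\item[(c)] At iterations $1,\dots,t-1$, a clean point $i$ activates a regular neuron $j$ exactly when $a_j=y_i$.
\end{enumerate}
These are clear at $t=1$. Suppose they hold at $t$. For regular $j$, (c) shows that $G_j(t)-G_j(1)$ is the sum of $S_l(t)-1$ over the $n-k$ clean points with $y_l=a_j$. Hence (a) and \eqref{eq:lower2} give
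\begin{equation}\label{eq:GB}
0.98nh\le G_j\le1.01n\min\{t,1.01\tau\},\qquad B_j\le2k\min\{t,7\tau\}\le0.42nh .
\end{equation}
The bound on $B_j$ also holds for irregular $j$. For regular $j$ we deduce
\[
D_j\ge0.28\gamma nh>\gamma,\qquad\tfrac65\gamma G_j\le\min\{t,0.98\tau\}.
\]
The first of these and \eqref{eq:clean} give $a_jy_i\ip{\vw_j^{(t)}}{\vx_i}>\eta(1-\gamma)T_{ij}\ge0$ for clean $i$, which proves (c) at $t+1$. The second, with \eqref{eq:corrupt}, (b) and \eqref{eq:lower2}, shows that the preactivation of a corrupt point on a regular carrier exceeds $\eta(S_i(t)-\min\{t,0.98\tau\})\ge0$. This proves (b) at $t+1$.

For (a), we check that a point whose count is within $1$ of its bound has zero loss. Each irregular neuron lowers $y_if(t,\vx_i)$ by at most $\eta(1+1.92\cdot7\tau)\le14/m$. Let $i$ be clean with $S_i(t)>1.01\tau-1$. It activates no regular neuron of sign $-y_i$, and (c) gives $T_{ij}\ge S_i(t)-1$ on those of sign $y_i$. Thus
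\[
y_if(t,\vx_i)\ge(1-\alpha)(1-\gamma)(1.01-2/\tau)-14\alpha>1 .
\]
Let $i$ be corrupt with $S_i(t)>7\tau-1$. Its preactivation is at least $\eta(6.02\tau-1)$ on each regular carrier. By \eqref{eq:corrupt}, it is at most $\eta(1+0.98\tau)$ on each regular neuron of sign $-y_i$. Thus
\[
y_if(t,\vx_i)\ge(\tfrac13-\alpha)(6.02-1/\tau)-(0.98+1/\tau)-14\alpha>1 .
\]
This completes the induction.

\emph{Termination and test error.} As in Lemma~\ref{lem:count}, (a) implies that training terminates with zero loss and that $\Tend\le14n\tau$. At that iteration $h=\tau/3$, so by \eqref{eq:GB} the left side of \eqref{eq:signal} is at least
\[
\frac n3\big(0.98(1-\alpha)-0.84\big)\ge\frac n{25}.
\]
Since $T_{ij}\le7\tau$ for all $i,j$, Lemma~\ref{lem:test} gives the bound on the test error.
\end{proof}

\end{document}
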